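# The energy distribution of the random bipartite matching model: a Toda equation and a zero-free disc

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum energy of $k$ couples in an $m\times n$ matrix of independent exponential interactions. At every finite size, its moment generating function is shown to solve the discrete Toda equation with explicit product boundary data. The Parisi formula follows by linearizing this equation. When the smaller side is matched completely ($k=m\le n$), we prove that the generating function has no zeros in $|t|\le cn$, with a small absolute constant $c$, and none in $|t|<n$ if $n\ge180m$. For such matchings this proves Wästlund's zero-free conjecture up to a constant factor, and in full when $n\ge 180m$. For the same matchings we deduce bounds on all cumulants, a Berry–Esseen bound $O(m^{-1/2})$, and Cramér-type tail asymptotics.

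## 1. The Model

Take $m$ men and $n$ women, and attach an interaction $J_{ij}$ to each pair. The $J_{ij}$ are independent, with density $e^{-J}$ on $J\ge0$. A configuration of $k\le\min(m,n)$ marriages is a choice of $k$ entries of the matrix $J$, no two in one line or one column. Its energy is the sum of these entries. Let $C(k,m,n)$ be the minimum energy, and let

$$F(k,m,n)=\mathbb E\,e^{tC(k,m,n)}. \tag{1.1}$$

For the square model $k=m=n=N$ we write $C_N$ and $F_N$. The two smallest cases can be integrated by hand:

$$F_1=\frac1{1-t},\qquad F_2=\frac{1-t/4}{(1-t/2)^3}. \tag{1.2}$$

Mézard and Parisi [1] predicted that $\mathbb EC_N\to\zeta(2)$, and Parisi [2] conjectured that $\mathbb EC_N=\sum_{k\le N}k^{-2}$. Dotsenko [3] proposed an exact solution that treats the lines one at a time and reduces the problem to rectangular matrices. The cancellation used in his first appendix is not fully justified there. The limit was proved by Aldous [4]. The finite formula, with its rectangular extension by Coppersmith and Sorkin [5], was proved in [6] and [7].

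Much less is known about the distribution of the energy. Small cases were computed in [8]. Wästlund [9] found formulas for the moments and proved

$$\operatorname{Var}C_N=\frac{\sigma^2}N+O(N^{-2}),\qquad \sigma^2=4\zeta(2)-4\zeta(3). \tag{1.3}$$

He later showed that $F$ is rational and can be computed recursively, and he conjectured that it has no complex zero of smaller modulus than its first pole [10]. For $k=m\le n$ this pole is $t=n$. Mordant [11] then proved a central limit theorem for the square model with uniform interactions, by a method that leaves the conjecture open.

Our first result extends the exact solution sought in [3] from the mean to the whole distribution. For any function $X$ of $(k,m,n)$, write

$$X^{10}=X(k-1,m-1,n),\quad X^{01}=X(k-1,m,n-1),\quad X^{11}=X(k-2,m-1,n-1).$$

Put

$$D(k,m,n)=\prod_{i,j\ge0,\ i+j<k}\Big(1-\frac{(k-i-j)\,t}{(m-i)(n-j)}\Big). \tag{1.4}$$

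**Theorem 1.** *For $0\le k\le\min(m,n)$ and $0\le\nu\le k+1$, define rational functions $T_\nu(k,m,n)$ of $t$ by $T_0=1$, $T_k=T_{k+1}=1/D$, and*

$$T_\nu\,T_\nu^{11}-T_\nu^{10}\,T_\nu^{01}=\frac{\nu t}{mn}\;T_{\nu+1}\,T_{\nu-1}^{11}\qquad(1\le\nu\le k-1). \tag{1.5}$$

*Then $F=T_1$.*

Equation (1.5) is the discrete two-dimensional Toda equation in Hirota's bilinear form [12]. It determines the $T_\nu$ in order of increasing $k$ and decreasing $\nu$, and they all equal $1$ at $t=0$. For example,

$$F_3=\frac{1-\frac59t+\frac8{81}t^2-\frac1{162}t^3}{(1-t/3)^5(1-t/4)}.$$

At $\nu=1$, the terms linear in $t$ say that the mean energy $E$ satisfies $E+E^{11}-E^{10}-E^{01}=1/(mn)$. Hence $E=\sum_{i+j<k}1/((m-i)(n-j))$. This is the Coppersmith–Sorkin formula, which reduces to Parisi's in the square case.

The second result concerns the zeros.

**Theorem 2.** *Let $m\le n$ and $c=2^{-34}$.*

*(a) The function $F(m,m,n)$ has no zeros in $|t|\le cn$.*

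*(b) If $n\ge180m$, it has no zeros in the region $\operatorname{Re}t<n$, $|t|\le n^2/(180m)$. In particular it has none in $|t|<n$.*

The constants are not optimized. I have not proved the conjectured radius $n$ when $n<180m$, and I make no claim about zeros when $k<\min(m,n)$. However, a radius proportional to $n$ already gives the energy the fluctuation estimates of a sum of $m$ independent variables. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Let $m\le n$. The cumulants of $C(m,m,n)$ satisfy*

$$|\kappa_r|\le r!\,m\,(cn)^{-r}\qquad(r\ge1). \tag{1.6}$$

*Let $X$ be $C(m,m,n)$ normalized to mean $0$ and variance $1$. Then*

$$\sup_x|\mathbb P(X\le x)-\Phi(x)|=O(m^{-1/2}), \tag{1.7}$$

$$\frac{\mathbb P(\pm X\ge x)}{1-\Phi(x)}=e^{O(x^3/\sqrt m)}\Big(1+O\Big(\frac{1+x}{\sqrt m}\Big)\Big)\qquad(0\le x\le c'\sqrt m). \tag{1.8}$$

*The constant $c'>0$ and all implied constants are absolute.*

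By (1.3) and Parisi's formula, (1.7) also holds for $\sqrt N\,(C_N-\zeta(2))/\sigma$.

## 2. The Proof

We first represent the energy as the total lifetime of a simple population. This step adapts Mordant's change of variables and tree determinant [11]; the same tree appears in [13] and [14]. For $k=m$, the independent exponential gaps found below go back to [7].

Both sides of Theorem 1 are symmetric in $m$ and $n$, so we assume $1\le k\le m\le n$. Put

$$d=m-k,\qquad a_0=n-k,$$

and suppose first that $a_0\ge1$. If $d>0$, add a column $n+1$ filled with zeros, and place the $d$ single men in it. If $d=0$, omit this column and read $p_{n+1}=\infty$ below. Call a column *occupied* if it holds a man, and *free* otherwise.

*Prices.* A *certificate* consists of a configuration, prices $p_j$ that are positive on occupied columns and zero on free ones, and, for each occupied column $j$, a marked man in it and another column $\pi(j)$. We require that:

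1. every man $i$ attains $u_i=\min_l(J_{il}+p_l)$ in his own column;
2. the marked man of column $j$ also attains this minimum in column $\pi(j)$;
3. the map $\pi$ has no cycles.

Almost surely there is exactly one certificate. To construct it, take the optimal configuration, which is almost surely unique. For each man $i$ in a column $j$, and each $l\ne j$, draw an arc $j\to l$ of length $J_{il}-J_{ij}$. Moving men along a cycle, or along a path to a free column, produces another configuration of $k$ or $k+1$ marriages. So all such cycles and paths have positive length. Let $p_j$ be the distance from $j$ to the free columns. The first arc of the shortest path supplies the marked man and $\pi(j)$.

Conversely, take any certificate. Since $J_{il}\ge u_i-p_l$, every configuration has energy at least

$$\sum_iu_i-\sum_{j\le n}p_j-d\,p_{n+1}. \tag{2.1}$$

The configuration of the certificate attains this value, so it is the optimal one and (2.1) equals $C$. Conditions 1–3 then force $p$ to be the distance and the marked arcs to form shortest paths. These paths are almost surely unique.

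*Integration.* Let $t\le0$. We compute $\mathbb Ee^{tC}$ by summing over the discrete data of the certificate. Relabel the columns so that

$$0=p_1=\dots=p_{a_0}<p_{a_0+1}<\dots<p_n<p_{n+1}.$$

The added column comes last by condition 1. Put

$$S(u)=\exp\Big(-\sum_{l\le n}(u-p_l)_+\Big).$$

For fixed prices, $S(u)$ is the probability that $\min_{l\le n}(J_{il}+p_l)>u$.

The marked man $i$ of column $j$ satisfies $J_{i\pi(j)}-J_{ij}=p_j-p_{\pi(j)}$. Since $\pi$ has no cycles, passing from these differences to the positive prices has Jacobian $1$. At fixed prices the lines can be integrated separately, each with weight $e^{tu_i}$. A marked line tied between columns $j<l$ contributes $w_l$, where

$$w_l=\int_{p_l}^{p_{n+1}}e^{tu}S(u)\,du\quad(l\le n),\qquad w_{n+1}=e^{tp_{n+1}}S(p_{n+1}).$$

When $d>0$, each of the $d-1$ unmarked lines contributes $w_{n+1}$.

By the matrix-tree theorem, the sum over $\pi$ of the marked contributions is the determinant of the quadratic form $\sum_{j<l}w_l(x_j-x_l)^2$, restricted to $x_1=\dots=x_{a_0}=0$. Let $\bar x_a$ be the average of $x_1,\dots,x_a$. The identity

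$$\sum_{j<l\le b}(x_j-x_l)^2=b\sum_{a=2}^b\frac{a-1}a\,(x_a-\bar x_{a-1})^2$$

diagonalizes this form by a unitriangular substitution. Its determinant is therefore

$$\prod_{a>a_0}\frac{a-1}a\,\mu_a,\qquad \mu_a=\sum_{b\ge a}b\,(w_b-w_{b+1}),$$

where $w_b=0$ beyond the last column. Here $\mu_{n+1}=(n+1)w_{n+1}$. Since $-S'=bS$ on $(p_b,p_{b+1})$, for $a\le n$ we have

$$\mu_a=e^{tp_a}S(p_a)\,y_a,\qquad y_a=\mathbb E\big[e^{t(\min(U,p_{n+1})-p_a)}\,\big|\,U>p_a\big],$$

where $U$ has tail $S$ and the prices are held fixed.

The factors $e^{tp_a}$ cancel against the prices in (2.1). In terms of the gaps $g_a=p_{a+1}-p_a$, the remaining integrand is a constant times

$$S(p_{n+1})^d\prod_{a=a_0+1}^nS(p_a)\,y_a=\exp\Big(-\sum_aa(n+d-a)\,g_a\Big)\prod_{a=a_0+1}^ny_a. \tag{2.2}$$

The sum runs over the finite gaps, and the constant does not depend on $t$. The computation remains valid with any bounded function of the gaps inserted. Thus the gaps are independent exponential variables, and $\prod y_a$ is the conditional generating function of $C$.

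It remains to treat $k=m=n\ge2$. Apply the above to the first $n-1$ lines. Freeing column $j$ costs exactly $p_j$, so the last line adds $\min_j(J_{nj}+p_j)$ to the energy. This variable has tail $S$, and it supplies the missing factor $y_1$.

*The population.* We have proved the following description in all cases.

> Cut time into consecutive stages $a=a_0+1,\dots,n$. Their lengths $g_a$ are independent and exponential with rates $a(n+d-a)$, where $g_n=\infty$ if $d=0$. One individual is born at the start of each stage. During stage $a$, every living individual dies independently at rate $a$. All survivors die at the end of stage $n$. Then $C(k,m,n)$ is distributed as the sum of the lifetimes.

In this description $y_a$ is the generating function of one lifetime, given the gaps. It satisfies $y_{n+1}=1$ and

$$y_a=e^{(t-a)g_a}\,y_{a+1}+a\int_0^{g_a}e^{(t-a)v}\,dv. \tag{2.3}$$

Start this recursion instead from an arbitrary value $y_{a+1}=y$, and define

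$$Q_a(y)=\mathbb E\,[\,y_{a_0+1}\cdots y_a\,],\qquad Q_a=1\ \text{ for }a\le a_0.$$

For $a\ge a_0$ this is a polynomial of degree at most $a-a_0$, and $F=Q_n(1)$. The map (2.3) is the flow of the vector field $a-(a-t)y$ for time $g_a$. Averaging a flow over an exponential time gives its resolvent, so

$$(n+d-a)\,Q_a+\big((1-t/a)\,y-1\big)\,Q_a'=(n+d-a)\,y\,Q_{a-1}\qquad(a>a_0). \tag{2.4}$$

Appendix A solves (2.4) and obtains Theorem 1.

*Complete matchings.* From now on let $k=m$. Change time so that the death rate becomes $1$. The birth rate is then the number of individuals not yet born. Therefore

$$C(m,m,n)\overset{\rm law}=\sum_{j=1}^m\int_{B_j}^{B_j+L_j}\frac{dv}{n-I(v)},\qquad I(v)=\#\{l:B_l>v\}, \tag{2.5}$$

where $B_1=0$ and $B_2,\dots,B_m,L_1,\dots,L_m$ are independent exponentials of mean $1$.

We need two simple bounds. Given the $B_j$, the terms of (2.5) are independent, and each is a function of $L_j$ with slope at least $1/n$. Hence

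$$\operatorname{Var}C(m,m,n)\ge m/n^2. \tag{2.6}$$

Next, a state with $h\ge1$ living individuals in stage $a$ adds to the energy an exponential variable of mean $h/(a(n-a+h))$. This mean is at most $1/n$, because $h\le a$. At most $2m$ such states are visited, and their contributions are independent given the sequence of states. So

$$F(m,m,n)\le(1-t/n)^{-2m}\qquad(0\le t<n). \tag{2.7}$$

In particular the expectations defining $F$ and $Q_a$ converge absolutely for $\operatorname{Re}t<n$, and (2.4) extends there by analyticity. Appendix B deduces Theorem 2 from (2.3)–(2.5).

*Proof of Theorem 3.* By Theorem 2(a), $\log F$ is analytic in $|t|\le cn$. By (2.7), its real part there is at most $m/2$. Carathéodory's coefficient inequality bounds its $r$-th Taylor coefficient by $m(cn)^{-r}$, which is (1.6). With (2.6) this gives

$$|\kappa_r(X)|\le r!\,\Gamma^{2-r}\quad(r\ge3),\qquad\Gamma=c^3\sqrt m. \tag{2.8}$$

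We now use the cumulant theorem of [15]. It states that any variable $X$ with mean $0$, variance $1$ and cumulants bounded by $r!\,\Gamma^{2-r}$ for $r\ge3$ satisfies

$$\sup_x|\mathbb P(X\le x)-\Phi(x)|=O(1/\Gamma),\qquad \frac{\mathbb P(X\ge x)}{1-\Phi(x)}=e^{O(x^3/\Gamma)}\Big(1+O\Big(\frac{1+x}\Gamma\Big)\Big).$$

The second estimate holds for $0\le x\le c_0\Gamma$, and all constants are absolute. Applying this to $X$ and $-X$ proves (1.7) and (1.8). ∎

The exact formulas above depend on the exponential law, but the Gaussian approximation passes to the square model with uniform interactions $1-e^{-J_{ij}}$. Take the prices of the first $N-1$ lines and define $u_i$ for all $N$ lines, so that $C_N=\sum u_i-\sum p_j$. From $J_{ij}\ge(u_i-p_j)_+$ we get $1-e^{-J_{ij}}\ge u_i-p_j-u_i^2/2$. Hence

$$C_N-\tfrac12\sum_iu_i^2\le C_N^{\rm unif}\le C_N.$$

Now $u_i\le p_N+\min_jJ_{ij}$, where $p_N$ is the largest price, and the law of the gaps gives $\mathbb Ee^{(N-1)p_N/2}=O(N^2)$. So all $u_i$ are $O(\log N/N)$ with probability $1-O(1/N)$. The central limit theorem of [11] therefore holds with error $O(N^{-1/2}\log^2N)$ in the distribution function.

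## 3. Appendix A

Here we derive Theorem 1 from (2.4). The argument is a determinant condensation, in the manner of Dodgson and Kuo [16].

Take $t\le0$, and let $m$ be a real number greater than $k$. The population is still defined. The case $m=k$ follows by letting $m\downarrow k$, using bounded convergence for $F$ and continuity of the final formulas.

*A linear system.* Put $R_l=Q_{a_0+l}/((m-1)\cdots(m-l))$ and $j=k-l$. Then (2.4) reads

$$(m-l)R_l+(y-1)R_l'=y\Big(R_{l-1}+\frac t{n-j}R_l'\Big).$$

Expand $R_l=\sum_iH_{ij}(y-1)^{l-i}$, and expand the bracket on the right as $\sum_iG_{ij}(y-1)^{l-1-i}$. Coefficients outside the natural ranges are zero. For $0\le j<k$ we get

$$(m-i)H_{ij}=G_{ij}+G_{i-1,j},\qquad G_{ij}=H_{i,j+1}+\frac{t(k-i-j)}{n-j}H_{ij}.$$

Set $x_i^{(j)}=(-1)^i(m-i)H_{ij}$. Then $x_0^{(j)}+\dots+x_i^{(j)}=(-1)^iG_{ij}$, and so

$$x_i^{(j+1)}=(m-i)\big(x_0^{(j)}+\dots+x_i^{(j)}\big)-\frac{t(k-i-j)}{n-j}\,x_i^{(j)}. \tag{3.1}$$

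Since $G_{kj}=0$, $R_0=1$ and $F=Q_n(1)$, we also have

$$\sum_{i=0}^kx_i^{(j)}=\begin{cases}0,&j<k,\\ m,&j=k,\end{cases}\qquad F=(-1)^k(m-1)\cdots(m-k+1)\,x_k^{(0)}. \tag{3.2}$$

*Determinants.* Now regard $x_i=x_i^{(0)}$, $0\le i\le r$, as free variables, and let (3.1) define the $x_i^{(j)}$. Introduce the linear forms and their determinant

$$\phi_j=x_0^{(j)}+\dots+x_r^{(j)},\qquad\Delta_{r+1}(k,m,n)=\det(\phi_0,\dots,\phi_r).$$

Thus $\Delta_1=1$, and we put $\Delta_0=1$. We use three facts.

First, setting $x_0=0$ turns (3.1) into the same recursion for $(k-1,m-1,n)$.

Second, starting from $x^{(1)}$ gives the recursion for $(k-1,m,n-1)$. The map $x^{(0)}\mapsto x^{(1)}$ is triangular, with diagonal entries $\lambda_i=m-i-t(k-i)/n$.

Third,

$$\det(\phi_0,\dots,\phi_{r-1},x_r)=\Delta_r. \tag{3.3}$$

Indeed, (3.1) with $i=r$ shows that $x_r^{(j)}$ is a combination of $x_r,\phi_0,\dots,\phi_{j-1}$. It can therefore be removed from $\phi_j$, which leaves the forms defining $\Delta_r$.

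For $1\le r\le k$, write $[\alpha,\beta]=\det(\alpha,\phi_1,\dots,\phi_{r-1},\beta)$. The Plücker relation is

$$[\phi_0,\phi_r]\,[\alpha,\beta]=[\phi_0,\alpha]\,[\phi_r,\beta]+[\phi_0,\beta]\,[\alpha,\phi_r].$$

Choose $\alpha=x_0$ and $\beta=x_r^{(1)}=(m-r)\phi_0-t(k-r)x_r/n$. With $\Lambda=\lambda_1\cdots\lambda_r>0$, the three facts give

$$\begin{aligned}
[\phi_0,\phi_r]&=\Delta_{r+1},&[\alpha,\beta]&=\Lambda\,\Delta_{r-1}^{11},\\
[\phi_0,\alpha]&=(-1)^r\Delta_r^{10},&[\phi_r,\beta]&=(-1)^{r-1}\lambda_0\Lambda\,\Delta_r^{01},\\
[\phi_0,\beta]&=-\frac{t(k-r)}n\Delta_r,&[\alpha,\phi_r]&=\Lambda\,\Delta_r^{11}.
\end{aligned}$$

Normalize by $\Delta_r=c_r(m)\,\tau_r$, where $c_0=1$ and $c_{r+1}(m)=(-1)^rm(m-1)\cdots(m-r+1)\,c_r(m)$. Then $\tau_0=\tau_1=1$, and

$$c_{r+1}(m)\,c_{r-1}(m-1)=-m\,c_r(m)\,c_r(m-1).$$

The Plücker relation becomes

$$\tau_{r+1}\,\tau_{r-1}^{11}=\Big(1-\frac{kt}{mn}\Big)\tau_r^{10}\tau_r^{01}+\frac{(k-r)t}{mn}\,\tau_r\,\tau_r^{11}. \tag{3.4}$$

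*Identification.* The product (1.4) satisfies

$$D\,D^{11}=\Big(1-\frac{kt}{mn}\Big)D^{10}D^{01}\qquad(k\ge1). \tag{3.5}$$

At $r=k$ the last term of (3.4) vanishes. Induction on $k$ therefore gives $\tau_{k+1}(k,m,n)=D(k,m,n)$.

Define $T_\nu=\tau_{k+1-\nu}/D$. Then $T_0=1$ and $T_k=T_{k+1}=1/D$. Dividing (3.4), with $r=k-\nu$, by $DD^{11}$ gives (1.5).

Finally, Cramer's rule, (3.2) and (3.3) give $x_k^{(0)}=m\Delta_k/\Delta_{k+1}$. Substituting in (3.2), we obtain $F=\tau_k/\tau_{k+1}=T_1$. ∎

## 4. Appendix B

This appendix contains the proof of Theorem 2. Throughout, $k=m$ and $s=t/n$. Both parts use the following lemma. Its proof is a polymer expansion in the sense of Gruber and Kunz, closed by Dobrushin's induction [17].

**Lemma.** *Let $\xi_1,\dots,\xi_M$ be independent, each either exponential of mean $1$ or identically zero. For $j\le M$, let $f_j=1+\sum_Xf_{j,X}$. Here $X$ runs over the nonempty subsets of $\{1,\dots,M\}\setminus\{j\}$, and $f_{j,X}$ is a complex function of $\xi_j$ and $(\xi_l)_{l\in X}$. Suppose that for every $Y\subset\{1,\dots,M\}$ and every $j\in Y$,*

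$$1+\sum_{X\subset Y}\lambda^{|X|}\,|f_{j,X}|\le\exp\Big(\frac1{2|Y|}\sum_{l\in Y}\xi_l\Big),\qquad\text{where }\lambda=\frac{60M}{|Y|}. \tag{4.1}$$

*Then $\mathbb E\prod_jf_j\ne0$.*

*Proof.* For a set $V$ of indices, put

$$Z(V)=\mathbb E\prod_{j\in V}\Big(1+\sum_{X\subset V}f_{j,X}\Big).$$

A term of the expanded product selects a set $X_j$, possibly empty, for each $j$. Join $j$ to the elements of $X_j$. The expectation of the term factorizes over the components of this graph.

Let $W(Y)$ be the sum of the connected terms of $Z(Y)$, and let $r=|Y|$. A connected term has $\sum_j|X_j|\ge r-1$. Since $\lambda\ge1$, condition (4.1) gives

$$|W(Y)|\le\lambda^{1-r}\,\mathbb E\exp\Big(\frac12\sum_{l\in Y}\xi_l\Big)\le2^r\Big(\frac r{60M}\Big)^{r-1}.$$

At most $M^{r-1}/(r-1)!$ sets of size $r$ contain a given $j$, and $r^{r-1}/(r-1)!\le e^{r-1}$. Hence

$$\sum_{Y\ni j,\ |Y|\ge2}2^{|Y|-1}|W(Y)|\le2\sum_{q\ge1}(e/15)^q<\frac12. \tag{4.2}$$

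We show by induction on $|V|$ that $|Z(V)|\ge\frac12|Z(V\setminus j)|>0$ for $j\in V$, starting from $Z(\emptyset)=1$. Separating the component of $j$ gives

$$Z(V)=Z(V\setminus j)+\sum_{j\in Y\subset V,\ |Y|\ge2}W(Y)\,Z(V\setminus Y).$$

By the induction hypothesis, $|Z(V\setminus Y)|\le2^{|Y|-1}|Z(V\setminus j)|$. So (4.2) completes the step. ∎

### Proof of Theorem 2(b)

Let $\operatorname{Re}s<1$. In (2.5) write

$$\frac t{n-I}=s+\frac{sI}{n-I}.$$

Expand the exponential of the second term and integrate over the lifetimes. This gives $F=(1-s)^{-m}\,\mathbb E\prod_{j\le m}f_j$, with

$$f_j=1+\sum_{r\ge1}s^r\int_{B_j<v_1<\dots<v_r}e^{-(1-s)(v_r-B_j)}\prod_{i=1}^r\frac{I(v_i)}{n-I(v_i)}\,dv_i.$$

Now expand $I/(n-I)=\sum_{q\ge1}(I/n)^q$ in the indicators $\mathbf 1_{B_l>v}$. Let $f_{j,X}$ collect the monomials whose set of indices is $X$. The index $j$ does not occur, because $v_i>B_j$.

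Each monomial of $f_{j,X}$ carries at least $|X|$ factors $1/n$, and the exponential in the integrand has modulus at most $1$. Take $M=m$ and $\xi_l=B_l$, and put $I_Y(v)=\#\{l\in Y:B_l>v\}$. Since $\lambda I_Y\le60m\le n/3$, the left side of (4.1) is at most

$$\exp\Big(|s|\int_0^\infty\frac{\lambda I_Y}{n-\lambda I_Y}\,dv\Big)\le\exp\Big(\frac{90\,m|s|}{n\,|Y|}\sum_{l\in Y}B_l\Big).$$

For $|s|\le n/(180m)$ this proves (4.1), and hence $F\ne0$. ∎

### Proof of Theorem 2(a)

In the square model the interaction in (2.5) is not weak. We treat the early stages with the Lemma, one dyadic block at a time, and the remaining stages with a maximum principle. Put $K=2^{13}$ and let $|s|\le2^{-34}$.

*Early stages.* We claim that if $a$ is a power of $2$ and $a\le n/K$, then

$$Q_a(y)\ne0\qquad\text{for }|y|\ge Ka/n. \tag{4.3}$$

This is trivial when $a\le a_0$. Otherwise put $a'=\lfloor a/2\rfloor$ and argue by induction, starting from $Q_0=1$. Fix $y$ as in (4.3), and run (2.3) from $y_{a+1}=y$. Then

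$$Q_a(y)=\mathbb E\Big[Q_{a'}(y_{a'+1})\prod_by_b\Big],\qquad\max(a',a_0)<b\le a,$$

where the first factor is $1$ if $a'\le a_0$. By induction, every root $\rho$ of $Q_{a'}$ satisfies $|\rho|\le|y|/2$. So, up to a nonzero constant, $Q_a(y)$ is the expectation of a product of at most $a$ factors of the forms

$$\frac{y_b}y,\qquad\frac{y_{a'+1}-\rho}{y-\rho}=1+\frac y{y-\rho}\Big(\frac{y_{a'+1}}y-1\Big). \tag{4.4}$$

By (2.3), each $y_b/y$ is a power series in the gaps of the block, with constant term $1$. Induction along (2.3) shows that it is dominated coefficientwise by

$$\exp\Big(\sum_b\big(|t|+b+b/|y|\big)\,g_b\Big).$$

Write $g_b=\xi_b/(b(n-b))$, with $\xi_b$ exponential of mean $1$. The coefficient of $\xi_b$ in this exponent is at most

$$\frac2b\Big(|s|+\frac bn+\frac b{n|y|}\Big)\le\frac{12}{Ka}.$$

Since $|y/(y-\rho)|\le2$, every factor in (4.4) is dominated coefficientwise by $\exp\big(\frac{24}{Ka}\sum_b\xi_b\big)$.

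Apply the Lemma with $M=2a$. Give each factor an index with $\xi=0$, give each gap an index with $f=1$, and fill any remaining indices trivially. Let $f_{j,X}$ collect the monomials whose set of variables is $X$. The left side of (4.1) is at most

$$\exp\Big(\frac{24\lambda}{Ka}\sum_{l\in Y}\xi_l\Big)=\exp\Big(\frac{2880}{K|Y|}\sum_{l\in Y}\xi_l\Big).$$

As $2880/K<1/2$, the claim (4.3) follows.

*Remaining stages.* Let $a_1$ be the largest power of $2$ not exceeding $n/(2K)$, or $a_1=0$ if there is none. All roots of $Q_{a_1}$ lie in $|y|<1/2$. Hence

$$|Q_{a_1}'/Q_{a_1}|\le3a_1\qquad\text{on }|y-1|\le1/6. \tag{4.5}$$

For $a_1<a\le n$ we have $a>2^{-15}n$, so $|t/a|\le2^{-19}$. Define

$$z_a=\frac a{a-t},\qquad\Omega_a=\Big\{y:\ |y-z_a|\le\frac{n-a}{8n}\Big\}.$$

These discs lie in $|y-1|\le1/6$. They decrease with $a$, because for $a-1>a_1$,

$$|z_a-z_{a-1}|\le\frac{2|t|}{a(a-1)}\le\frac1{8n}.$$

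We prove by induction that, for $a_1<a<n$,

$$Q_a\ne0\quad\text{and}\quad|Q_a'/Q_a|\le3a\qquad\text{on }\Omega_a. \tag{4.6}$$

Only $a>a_0$ needs an argument. Put $P=yQ_{a-1}$. By (4.5) or the induction hypothesis, $P\ne0$ and $|P'/P|<3a$ on $\Omega_a$. With $\gamma=(n-a)z_a$ and $q=Q_a'/Q_a$, equation (2.4) gives

$$P=Q_a+\frac{y-z_a}\gamma\,Q_a',\qquad\frac{P'}P=q+\frac{q+(y-z_a)\,q'}{\gamma+(y-z_a)\,q}. \tag{4.7}$$

At the centre, $Q_a(z_a)=P(z_a)\ne0$ and $P'/P=(1+1/\gamma)q$. Since $\operatorname{Re}\gamma>0$, we get $|q(z_a)|<3a$.

Suppose that (4.6) fails. Every zero of $Q_a$ is a pole of $q$. So there is a smallest concentric disc inside $\Omega_a$ on which $q$ is analytic and $\max|q|=3a$. At a boundary point $y$ where this maximum is attained, the angular derivative of $|q|$ vanishes and the radial derivative is nonnegative. Thus $(y-z_a)q'=\theta q$ for some real $\theta\ge0$, as in Jack's lemma [18]. At this point (4.7) becomes

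$$\frac{P'}P=q\,\Big(1+\frac{1+\theta}{\gamma+(y-z_a)q}\Big).$$

But $|(y-z_a)q|\le\frac38(n-a)<\operatorname{Re}\gamma$. The bracket therefore has real part greater than $1$, and $|P'/P|>3a$. This contradiction proves (4.6).

The last stage is infinite, so $y_n=z_n$ and $F=z_nQ_{n-1}(z_n)$. For $n\ge2$ we have $z_n\in\Omega_{n-1}$, and (4.6) gives $F\ne0$. The case $n=1$ is (1.2). ∎
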